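\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\weight}{\mathrm{weight}}
\newcommand{\share}{\mathrm{share}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Perfect Rotation in Grassroots Federations:\\ Exact Fairness, One Seat at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a grassroots federation, overlapping communities form a directed acyclic graph, and each is governed by a rotating assembly of $n$ people. Shapiro and Talmon require every child community to hold its proportional floor of seats at all times, and participation to become equal in the limit. We show that no limit is needed. In every federation, the population of a community of $N>n$ people can be arranged, in polynomial time, in a cyclic roster in which \emph{every} $n$ consecutive people meet the floor of \emph{every} sub-community, at every depth. As in their definition, a member counts for each community she belongs to. While the structure is unchanged, following the roster replaces one member at a time and gives everyone exactly one full term per cycle. It is exactly fair over every period of $N/n$ terms, the shortest period possible with full terms.

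Two natural strengthenings make the existence of a roster NP-complete. One adds proportional ceilings, and is hard already in trees. The other counts each seat for a single child, and is hard when people may split their weight unequally. As a consequence, deciding whether a matroid has a cyclic basis ordering is NP-complete, even for uniformly dense transversal matroids.
\end{abstract}

\section{Introduction}

A simple way to share an office equally is to take turns. A community writes its members on a circular list and seats the first $n$. At regular intervals, the longest-serving member retires and the next person on the list comes in. Everyone serves a full term, nobody serves twice before everybody has served once, and each newcomer joins $n-1$ sitting colleagues. Once the list is published, nobody has to be trusted to administer it.

This paper asks whether taking turns is compatible with federation. In the \emph{grassroots federations} of Shapiro and Talmon~\cite{ST}, which build on the federated assemblies of Halpern et al.~\cite{HPST}, communities join freely into larger ones. A person may belong to many communities, and a community may have many parents. Each child is owed a \emph{floor} of seats in its parent's assembly at every moment: its proportional share, rounded down. A list must now meet many overlapping floors in each of its windows, including those that wrap around its end.

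Shapiro and Talmon reconcile floors with equal participation asymptotically. Their Greedy Fair Protocol (GFP) maintains the floors of immediate children, and its guarantee for individuals concerns limits of time averages after the federation stabilizes. They leave the speed of convergence open. Behind that question lies a more basic one: \textbf{how much of the fairness of simple turn-taking must a community give up in order to honor its floors?} We prove that, for any fixed structure, it need give up none.

\paragraph{Our contribution.}
Consider any community with $N>n$ people in any federation graph.

(1) We \textbf{prove} that it has a \emph{perfect roster}: a cyclic order of its population in which every $n$ consecutive people meet the floors of all its descendants (Theorem~\ref{thm:main}). This holds however people split their weight among their communities. Seats are counted by membership, as in the fairness definition of~\cite{ST}. Given the floors, the roster can be found in polynomial time.

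(2) We \textbf{derive} a protocol that meets these floors at all times. Between structural changes, it keeps every person within $1-n/N$ terms of her fair service, and it is exactly fair over every period of $N/n$ terms. Both bounds are optimal when members serve full terms (Theorem~\ref{thm:protocol} and Remark~\ref{rem:optimal}).

(3) We \textbf{delimit} the result. Deciding whether a roster exists becomes NP-complete if communities also have proportional ceilings, even in trees. It also becomes NP-complete if each seat is ``colored'' by at most one child, as in GFP, and weights may be split unequally (Theorem~\ref{thm:hard}). It follows that cyclic orderability of matroids is NP-complete (Corollary~\ref{cor:matroid}). On the other hand, one extra seat removes the obstacle for colored seats, and indeed for every uniformly dense matroid (Proposition~\ref{prop:extra}).

\paragraph{Paper structure.}
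Section~\ref{sec:related} reviews related work and Section~\ref{sec:overview} gives an example. Section~\ref{sec:objectives} defines the fairness objectives. Section~\ref{sec:protocol} presents the Roster Protocol and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:limits} treats ceilings and colored seats. Section~\ref{sec:outlook} lists open questions.

\section{Related Work}\label{sec:related}

Our problem combines quotas on overlapping groups, exactly one term per person, and one replacement at a time. We describe how far earlier work goes toward this combination.

\emph{Federated Assemblies.}
Halpern et al.~\cite{HPST} study a single draw in which each assembly is chosen from the assemblies of its children. Shapiro and Talmon~\cite{ST} choose from the populations of the children and add time. We work in the latter model. Both papers impose floors only for immediate children.

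\emph{Temporal Apportionment and Sortition.}
The chairman assignment theorem~\cite{Tijdeman}, cumulative rounding~\cite{GPP}, and low-discrepancy schedules of matroid bases~\cite{AMP} keep cumulative allocations close to their targets. Kalayci and Micha~\cite{KM} study proportional representation in a sequence of panels. These works select a new committee in each round. They do not require it to be a sliding window of a cyclic list.

\emph{Cyclic Orderings of Matroids.}
A matroid of rank $n$ on $N$ elements is \emph{cyclically orderable} if it has a cyclic order in which every $n$ consecutive elements form a basis. It is \emph{uniformly dense} if $n|X|\le N\cdot\mathrm{rank}(X)$ for every set $X$. Kajitani, Ueno and Miyano~\cite{KUM} conjectured that the two properties coincide. This was proved for paving matroids~\cite{McGuinness} and for split matroids that partition into bases~\cite{BJM}.

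The closest result to ours is due to van den Heuvel and Thomass\'e~\cite{HT}: every uniformly dense matroid can be rotated in \emph{batches} of $g=\gcd(n,N)$ elements (see Section~\ref{sec:extra}). The assemblies that support a feasible flow in the network of Section~\ref{sec:prelim} are the bases of such a matroid. Their theorem therefore gives exactly fair rotation in batches, and the existence part of Theorem~\ref{thm:main} when $g=1$. Our contribution is the case $g>1$, in which a batch may be the whole assembly. Batches cannot always be refined into single steps~\cite[Example~12]{BJM}, and Theorem~\ref{thm:hard} shows that a proof has to go beyond the bases of this matroid.

\emph{Rounding Techniques.}
We use the forest structure of extreme fractional assignments~\cite{LST}, systematic sampling~\cite{Madow}, and the wrap-around rule~\cite{McNaughton}. The new ingredient is a rule for choosing where the systematic samples wrap around.

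\section{Model Overview}\label{sec:overview}

A \emph{roster} is a cyclic list of a population, and its \emph{windows} are the sets of $n$ consecutive people. We want every window to be an acceptable assembly.

\begin{example}[Running example]\label{ex:running}
A community $f$ with $n=4$ seats has four children: the villages $\{\text{Ann},\text{Abe}\}$, $\{\text{Bea},\text{Ben}\}$ and $\{\text{Cam},\text{Cy}\}$, and the guild $\{\text{Abe},\text{Ben},\text{Cy}\}$. Guild members split their weight equally between village and guild. Each child then has weight $3/2$ out of $6$ and is owed one seat. Listing people village by village fails, since some window omits a whole village. The roster
\[
\text{Bea},\ \text{Ann},\ \text{Cam},\ \text{Ben},\ \text{Cy},\ \text{Abe}
\]
meets all four floors in each of its six windows.
\end{example}

Floors for children do not protect communities further down. Suppose a country with four seats has two equal regions, each made of two equal towns. Every town has a quarter of the population, yet a region can meet its floor with two people from the same town. We therefore impose floors at every depth.

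\section{Fairness Objectives}\label{sec:objectives}

A \emph{federation graph} is a finite directed acyclic graph with edges from parents to children. As in the dynamic model of~\cite{ST}, its leaves are distinct people. We call the other nodes \emph{communities}. The \emph{population} $P_v$ is the set of people reachable from $v$.

Fix a community $f$ and an assembly size $n\ge1$, and let $N=|P_f|$. If $N\le n$, everyone sits permanently, so we assume $N>n$. The \emph{sub-communities} of $f$ are the communities reachable from $f$, including $f$ itself.

\begin{definition}[Weight, share and floor]
A \emph{weighting} gives each person $p\in P_f$ a probability distribution over the directed paths from $f$ to $p$. For a sub-community $v$, let
\[
\weight(v)=\sum_{p\in P_f}\Pr[\text{the path of $p$ visits $v$}],\qquad
\share(v)=\frac nN\,\weight(v),\qquad q_v=\lfloor\share(v)\rfloor .
\]
In the \emph{equal weighting}, the path of $p$ always continues to a uniformly random child that contains $p$.
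\end{definition}

Note that $\weight(v)\le|P_v|$, with equality in a tree, and that $q_f=n$.

\begin{definition}[Perfect roster]
A set $S\subseteq P_f$ of size $n$ is \emph{deeply fair} if $|S\cap P_v|\ge q_v$ for every sub-community $v$. A \emph{roster} is a bijection $\Z_N\to P_f$, and a \emph{window} is the image of $n$ cyclically consecutive positions. A roster is \emph{perfect} if all its windows are deeply fair.
\end{definition}

Under the equal weighting, each child community of $f$ has at least the weight assigned to it in~\cite{ST}. A child that is a single person has floor zero. Hence a deeply fair assembly satisfies their \emph{persistently-fair representation} (PFR). Their other two objectives concern runs in which the graph eventually stops changing. \emph{Eventually-equitable participation} (EEP) asks that each person's fraction of time in office tend to $n/N$. \emph{Eventually-fair representation} (EFR) asks that each child's limiting average number of seats be at least its share.

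\section{The Roster Protocol}\label{sec:protocol}

\subsection{Informal Overview}

We express the floors as lower bounds on a flow from the people to $f$. An extreme flow divides the network into trees, which we call \emph{blocs}. Each bloc keeps a fixed number of seats and rotates them by systematic sampling along a depth-first list of its people.

This works except where a list wraps around. There, for a few steps, one seat is in the wrong part of the bloc. We account for the missing member by a fictitious unit of supply at a vertex $z$ of our choice. We can also force surplus flow along two paths out of $z$. A community that one of these paths leaves has a member to spare, so it does not need the fictitious unit. The main task is to choose the paths, for all blocs together, so that no community needs that unit. A greedy pass from the top of the federation downward does this.

\subsection{Protocol Preliminaries}\label{sec:prelim}

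Write $g=\gcd(n,N)$, $n=gA$ and $N=gB$. Thus $A<B$ are coprime.

\paragraph{The network.}
There is a vertex for each person, and two vertices $v^-,v^+$ for each sub-community $v$. The \emph{gate} $e_v=(v^-\to v^+)$ has lower bound $\ell(e_v)=q_v$. For each child $u$ of $v$ there is an arc $u^+\to v^-$ with lower bound $0$, where $p^+=p$ for a person $p$. The network is acyclic, and $f^+$ is its only \emph{sink}.

A \emph{flow with supply} $\sigma\ge0$ is a function $F$ on the arcs whose outflow minus inflow equals $\sigma(x)$ at every vertex $x\ne f^+$. It is \emph{feasible} if $F\ge\ell$. For a vertex set $X$, let $P(X)$ be the set of people in $X$. Let $\lambda(X)$ be the sum of $\ell$ over arcs leaving $X$, minus its sum over arcs entering $X$. The function $\lambda$ is integral and additive.

Let $D(w)$ be the set of vertices from which $w^-$ is reachable, including $w^-$. Then $P(D(w))=P_w$, and no arc enters $D(w)$. An arc other than $e_w$ that leaves $D(w)$ is a \emph{leak} of $w$. A leak is not a gate, because $e_v$ is the only arc out of $v^-$. So leaks have lower bound $0$, and flow conservation gives the following.

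\begin{observation}[Floors from flows]\label{obs:cut}
If $F$ is a feasible flow with supply $\sigma$, then $\sigma(D(w))\ge q_w$. Equality holds only if $F=\ell$ on every arc leaving $D(w)$.
\end{observation}

\paragraph{Blocs.}
Reversing the paths of the weighting gives a feasible flow $\varphi$ with supply $n/N$ at each person and $0$ elsewhere. Call an arc \emph{loose} if $\varphi(a)>\ell(a)$. While the loose arcs contain an undirected cycle, push flow around it until one of its arcs stops being loose. We may thus assume that the loose arcs form a forest. Since $\varphi(e_f)=n=\ell(e_f)$, the sink is isolated in this forest. The other components, including single vertices, are the \emph{blocs}.

For a bloc $K$, conservation gives $\frac AB|P(K)|=\lambda(K)\in\Z$. Hence there are integers $g_K\ge0$, summing to $g$, with
\[
|P(K)|=g_KB,\qquad n_K:=\lambda(K)=g_KA .
\]
For an arc $a$ of the tree $K$, let $T_a$ be the component of $K-a$ that contains the tail of $a$. Conservation gives $\frac AB|P(T_a)|=\lambda(T_a)+\varphi(a)-\ell(a)>\lambda(T_a)$, so
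\begin{equation}\label{eq:slack}
\lambda(T_a)\le\left\lceil\tfrac AB|P(T_a)|\right\rceil-1 .
\end{equation}
The \emph{excess} of $a$ under a supply $\sigma$ is $\sigma(T_a)-\lambda(T_a)$. It depends only on the supply within $K$.

\begin{observation}[Induced flow]\label{obs:flow}
Suppose $\sigma(K)=n_K$ for every bloc $K$. Let $F_\sigma$ equal $\ell$ plus the excess on loose arcs, and $\ell$ on all other arcs. Then $F_\sigma$ is a flow with supply $\sigma$.
\end{observation}

\begin{proof}
After sending $\ell$ on every arc, vertex $x$ has remaining supply $\sigma(x)-\lambda(\{x\})$. These amounts sum to zero on each bloc. On a tree, they are routed by sending across each arc $a$ their total over $T_a$.
\end{proof}

\paragraph{Forks and lists.}
A \emph{fork} of a bloc $K$ is a triple $(z,\pi_1,\pi_2)$, where $z$ is a vertex of $K$ and $\pi_1,\pi_2$ are arc-disjoint directed paths in the tree $K$ that start at $z$. Either path may be empty, in which case it ends at $z$.

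Given a fork, root $K$ at $z$. List the people of each rooted subtree recursively, by concatenating the lists of its child subtrees and, if its root is a person, that person. Always put a subtree entered by $\pi_1$ first and a subtree entered by $\pi_2$ last. This yields a \emph{list} $p_0,\dots,p_{g_KB-1}$ of $P(K)$ in which the people of every rooted subtree are consecutive. Those beyond an arc of $\pi_1$ form a prefix, and those beyond an arc of $\pi_2$ form a suffix.

Let $p_i$ \emph{own} the points $iA,\dots,iA+A-1$ of the cycle $\Z_{n_KB}$. Let $S_K(s)$ be the set of people who own a point congruent to $s$ modulo $B$. As $A<B$, this set has size $n_K$. If $g_K=0$, the list and all sets $S_K(s)$ are empty. We identify a set $S$ of people with the supply $\one_S$.

\subsection{Protocol Rules}

The protocol \emph{fixes} the blocs one by one, giving each a fork and its list. At any moment of this process, an arc is \emph{live} if
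\begin{itemize}
\item it has a positive lower bound; or
\item it is a loose arc of an unfixed bloc; or
\item it is a loose arc of a fixed bloc $K$ and has positive excess under $S_K(0)$.
\end{itemize}
A \emph{live path} is a directed path of live arcs. A fork $(z,\pi_1,\pi_2)$ \emph{clears} a sub-community $w$ if
\begin{enumerate}
\item[(C1)] every live path from the end of $\pi_1$ to the sink visits $w^-$; and
\item[(C2)] $\pi_2$ ends outside $D(w)$.
\end{enumerate}

When $f$ is created, and whenever the graph below it or its weighting changes, the \emph{Roster Protocol} computes the blocs and applies the following rules.
\begin{enumerate}
\item[\textbf{R1.}] \textbf{Choose forks.} Go through the sub-communities, taking ancestors before their descendants. At the \emph{stage} of $w$, as long as some unfixed bloc has a fork that clears $w$, fix that bloc with that fork.
\item[\textbf{R2.}] \textbf{Finish.} Fix the remaining blocs with arbitrary forks.
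\item[\textbf{R3.}] \textbf{Write the roster.} The roster consists of \emph{rounds} $s=0,\dots,B-1$. In round $s$, go through the blocs in the order in which they were fixed. For each bloc $K$, write its $g_K$ people $p_i$ with $iA\equiv s\pmod B$, in \emph{decreasing} order of $i$.
\item[\textbf{R4.}] \textbf{Rotate.} Let $\tau$ be the term length, and draw $\theta$ uniformly from $[0,N)$. At time $t$, seat the window ending at position $\lfloor\theta+nt/\tau\rfloor\bmod N$.
\end{enumerate}

\begin{example}[The running example]
In Example~\ref{ex:running} we have $g=2$, $A=2$ and $B=3$, and all six people lie in one bloc. Let $z$ be Abe, let $\pi_1$ be his arc to his village, and let $\pi_2$ be his arc to the guild. This fork clears his village. One list for it is Ann, Abe, Ben, Bea, Cy, Cam. The three rounds are then (Bea, Ann), (Cam, Ben) and (Cy, Abe), which is the roster given above.
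\end{example}

\section{Fairness Analysis of the Roster Protocol}\label{sec:analysis}

We first describe the windows (Lemma~\ref{lem:windows}) and attach a feasible flow to each of them (Lemma~\ref{lem:excess}). We then show that rule R1 prevents every violation of a floor.

\subsection{Auxiliary structural results}

A subset of $P(K)$ is \emph{regular} if, for some $s$, it consists of the owners of $n_K$ \emph{markers}, one placed in each pair of points
\[
\{s-1+jB,\ s+jB\},\qquad 0\le j<n_K .
\]
Markers in different pairs are at distance at least $B-1\ge A$, so they have different owners. Each set $S_K(s)$ is regular.

A window is \emph{critical for} $K$ if its last person is $p_{rB}$ from the list of $K$, for some $1\le r<g_K$. Such a person lies in round $0$.

\begin{lemma}[Shape of the windows]\label{lem:windows}
Let $S$ be a window of the roster.
\begin{enumerate}
\item If $S$ is critical for no bloc, then $S\cap K$ is regular for every bloc $K$.
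\item Suppose $S$ is critical for $K$. Then $S\cap K'=S_{K'}(0)$ for blocs $K'$ fixed before $K$, and $S\cap K'=S_{K'}(-1)$ for blocs fixed after $K$. Moreover, $S\cap K$ consists of one \emph{extra} person $y$ and the owners of $n_K-1$ markers, one in each pair $\{jB-1,jB\}$ with $1\le j<n_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each round has $g$ people. The window that ends with the last person of round $s$ therefore consists of rounds $s-A+1,\dots,s$, taken modulo $B$. It contains $p_i$ exactly when one of $iA,\dots,iA+A-1$ is congruent to $s$. So it meets each bloc $K$ in $S_K(s)$.

When a person enters the window, the one who leaves occupies the same place $A$ rounds earlier, and belongs to the same bloc. During round $s$, the blocs thus pass from $S_K(s-1)$ to $S_K(s)$ one after another, in the order in which they were fixed. More precisely, $p_i$ replaces $p_{i-1}$ if $B\nmid i$, and replaces $p_{i+B-1}$ if $B\mid i$.

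In a round $s\ne0$ we have $B\nmid i$. The replacement moves a marker from $iA-1$ to $iA$, within its pair, so the set stays regular.

In round $0$, consider the moment just after $p_{rB}$ enters, where $1\le r<g_K$. The people $p_{r'B}$ with $r\le r'<g_K$ have entered, and the people $p_{r'B-1}$ with $r<r'\le g_K$ have left. For each $r<r'<g_K$, this moves a marker from $r'BA-1$ to $r'BA$. The marker at $-1$, owned by $p_{g_KB-1}$, has disappeared, and $y=p_{rB}$ is extra. When $p_0$ enters, the bloc reaches $S_K(0)$.
\end{proof}

\begin{lemma}[Excess along a fork]\label{lem:excess}
Let $K$ be a bloc with fork $(z,\pi_1,\pi_2)$.
\begin{enumerate}
\item Under a regular set, every arc of $K$ has nonnegative excess.
\item Let $S$ be critical for $K$, with extra person $y$, and let $\sigma=\one_{S\setminus\{y\}}+\one_{\{z\}}$. Under $\sigma$, every arc of $K$ has nonnegative excess, and every arc of $\pi_1$ and $\pi_2$ has positive excess.
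\end{enumerate}
\end{lemma}

\begin{proof}
Fix an arc $a$ of $K$ and put $L=A|P(T_a)|$. By~\eqref{eq:slack}, the excess is nonnegative if the supply in $T_a$ is at least $\lceil L/B\rceil-1$, and positive if it is at least $\lceil L/B\rceil$. Both hold if $L=0$, so assume $L>0$.

(1) The set $T_a$ is a rooted subtree or the complement of one. Its people thus own a cyclic interval of $L$ points. Among the last $L-1$ of these points, at least $\lfloor(L-1)/B\rfloor=\lceil L/B\rceil-1$ are congruent to $s$. Each such point ends a pair that lies entirely in the interval, and this pair contributes a marker.

(2) If $z\notin T_a$, then $T_a$ is a rooted subtree, and its interval does not wrap around. The count in (1) then does not use the pair $\{-1,0\}$, so it remains valid.

If $z\in T_a$, then $U=K\setminus T_a$ is a rooted subtree. Its people own the points $h,\dots,h+L'-1$ for some $h$, where $L'=n_KB-L$. A marker among these points comes from a pair with $h\le jB\le h+L'$ and $1\le j<n_K$. Hence $\sigma(U)\le\lfloor L'/B\rfloor+1$, and
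\[
\sigma(T_a)=n_K-\sigma(U)\ge n_K-\lfloor L'/B\rfloor-1=\lceil L/B\rceil-1 .
\]
If $a$ lies on $\pi_1$ or $\pi_2$, then $z\in T_a$ and the people of $U$ form a prefix or a suffix. We can then take $h=0$ or $h+L'=n_KB$. Since $j=0$ and $j=n_K$ are excluded, the bound improves by one.
\end{proof}

\subsection{Existence of perfect rosters}

\begin{theorem}[Perfect rosters exist]\label{thm:main}
For every federation graph, every community $f$ with $|P_f|>n$, and every weighting, rules R1--R3 produce a perfect roster. Given the floors, they can be carried out in time polynomial in the size of the graph.
\end{theorem}

\begin{proof}
Suppose that $|S\cap P_w|<q_w$ for a window $S$ and a sub-community $w$. If $S$ is critical for no bloc, then Lemmas~\ref{lem:windows} and~\ref{lem:excess} show that $\one_S$ induces a feasible flow. This contradicts Observation~\ref{obs:cut}.

So $S$ is critical for a bloc $K$, with fork $(z,\pi_1,\pi_2)$ and extra person $y$. Let $\sigma=\one_{S\setminus\{y\}}+\one_{\{z\}}$. By the same lemmas, $F=F_\sigma$ is a feasible flow. Therefore
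\[
\sigma(D(w))\ \ge\ q_w\ >\ |S\cap P_w|\ =\ \sigma(D(w))-\one[z\in D(w)]+\one[y\in D(w)] .
\]
All terms are integers. With Observation~\ref{obs:cut}, this forces
\begin{equation}\label{eq:tight}
z\in D(w),\qquad y\notin D(w),\qquad F=\ell\text{ on every arc leaving }D(w).
\end{equation}

Call a vertex \emph{active} if it has positive supply or positive inflow under $F$. Call a directed path \emph{positive} if $F>0$ on all its arcs. We use two facts.
\begin{enumerate}
\item[(a)] Every active vertex of $D(w)$ has a positive path to the sink, and this path visits $w^-$. The path exists by conservation and acyclicity. It visits $w^-$ because, by~\eqref{eq:tight}, the leaks of $w$ carry no flow.
\item[(b)] At any moment before $K$ is fixed, every arc with $F>0$ is live, and every live arc with $F=0$ is a loose arc of an unfixed bloc. Indeed, by Lemma~\ref{lem:windows}, $\sigma$ agrees with $S_{K'}(0)$ on every bloc $K'$ that is already fixed.
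\end{enumerate}

\noindent\emph{Claim 1: $K$ is still unfixed at the end of the stage of $w$.}

This is clear if $K$ is fixed by R2. Otherwise $K$ is fixed at the stage of some $u$, and its fork clears $u$ just before it is fixed. The paths $\pi_1$ and $\pi_2$ start in $D(w)$, and their arcs have positive excess. By~\eqref{eq:tight}, they stay in $D(w)$. By (C2), the end of $\pi_2$ lies in $D(w)\setminus D(u)$. So $w$ is neither $u$ nor a descendant of $u$.

The end of $\pi_1$ is active. By (a), it has a positive path to the sink through $w^-$. By (b), this path is live just before $K$ is fixed, so by (C1) it also visits $u^-$. Thus one of $u$ and $w$ is a descendant of the other. It follows that $w$ is a proper ancestor of $u$, and its stage comes earlier.

\smallskip
\noindent\emph{Claim 2: At the end of the stage of $w$, some unfixed bloc has a fork that clears $w$.}

In this claim, ``live'' and ``unfixed'' refer to that moment, and ``leak'' means a leak of $w$. By Claim~1, fact (b) applies. If $e_w$ is a loose arc of an unfixed bloc, then the fork at $w^-$ with $\pi_1$ empty and $\pi_2=e_w$ clears $w$. Assume it is not.

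Call a vertex of $D(w)$ \emph{unsafe} if some live path from it ends with a leak, and \emph{safe} otherwise. The vertex $w^-$ is safe, and every live path from a safe vertex to the sink visits $w^-$. A \emph{border arc} is a live arc from an unsafe vertex to a safe one. By (a) and (b),
\begin{equation}\label{eq:border}
\text{every active unsafe vertex has a positive path that contains a border arc.}
\end{equation}

We first show that a border arc exists. If $z$ is unsafe, this follows from~\eqref{eq:border}. If $z$ is safe, walk in the tree $K$ from $z$ to $y$, ignoring directions. As $y\notin D(w)$, there is a first vertex $x$ that is unsafe or outside $D(w)$. Let $x'$ be the safe vertex before it. The arc between them is live and is not $e_w$, since $K$ is unfixed. It cannot point from $x'$ to $x$, for then $x'$ would be unsafe. So it points from $x$ to $x'$. Hence $x\in D(w)$, and this is a border arc.

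Now choose a border arc $x\to x'$ whose tail $x$ is as late as possible in a topological order of the network. Let $\pi$ be a live path from $x$ that ends with a leak. Its inner vertices are unsafe and later than $x$, so by~\eqref{eq:border} none of them is active. Its last arc carries no flow either. Thus $F=0$ on all of $\pi$. By (b), all its arcs are loose, and it lies in a single unfixed bloc $K'$.

The first arc of $\pi$ does not lead to a safe vertex, so it differs from $x\to x'$. Hence $x$ has two outgoing arcs, and $x\to x'$ is not a gate. This arc is live and has lower bound $0$, so it is loose and also belongs to $K'$. The fork $(x,\,x\to x',\,\pi)$ satisfies (C1) because $x'$ is safe, and (C2) because $\pi$ ends with a leak. This proves Claim~2.

\smallskip
Claim~2 contradicts the stopping condition of R1, so the roster is perfect.

For the running time, note that the construction can start from any feasible flow with supply $n/N$ at each person. One is found by a maximum-flow computation after scaling by $N$. Each cycle cancellation removes a loose arc and creates none. A fork is determined by three vertices, (C1) and (C2) are reachability tests, and each bloc is fixed once.
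\end{proof}

\subsection{Fairness over time}

\begin{theorem}[Exact fairness in finite time]\label{thm:protocol}
Under the Roster Protocol, the assembly of $f$ is deeply fair at all times. Consider any time interval of length $L$ during which the graph below $f$ and its weighting do not change. Then:
\begin{enumerate}
\item exactly one seat changes hands every $\tau/n$ time units, and every term that starts and ends inside the interval has length $\tau$;
\item each person's time in office differs from $Ln/N$ by at most $(1-n/N)\tau$;
\item if $L$ is a positive multiple of $N\tau/n$, then each person serves exactly $Ln/N$, and each sub-community $v$ holds on average $n|P_v|/N\ge\share(v)$ seats.
\end{enumerate}
In particular, with the equal weighting the protocol satisfies PFR in every run, and EEP and EFR in every run that stabilizes. If the changes are independent of the draws in R4, then at every time each person is seated with probability exactly $n/N$.
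\end{theorem}

\begin{proof}
Deep fairness is Theorem~\ref{thm:main}. The person at position $i$ sits exactly when $\theta+nt/\tau\in[i,i+n)$ modulo $N$. This gives (1) and the selection probability, and shows that she sits for one stretch of length $\tau$ in each period of length $N\tau/n$. Her service minus her entitlement rises by $(1-n/N)\tau$ during this stretch, and falls by the same amount during the rest of the period. This gives (2) and the first part of (3). Summing over $P_v$ gives the second part. EEP and EFR follow by letting $L$ grow.
\end{proof}

\begin{remark}[Optimality]\label{rem:optimal}
Consider any schedule for a fixed federation in which someone serves an uninterrupted term $\tau$. During that term she exceeds her entitlement by $(1-n/N)\tau$, so (2) cannot be improved. If every interval of length $L>0$ is exactly fair, then $Ln/N\ge\min(L,\tau)$. As $n<N$, this forces $L\ge N\tau/n$, so the period in (3) cannot be shortened.
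\end{remark}

\section{Ceilings and Colored Seats}\label{sec:limits}

The proof of Theorem~\ref{thm:main} uses two freedoms: a community may exceed its share, and a member may count for several overlapping communities. We show that removing either one makes the problem intractable.

A set $S$ of size $n$ is \emph{within quota} if $\lfloor\share(v)\rfloor\le|S\cap P_v|\le\lceil\share(v)\rceil$ for every sub-community $v$.

Call $f$ \emph{flat} if its children are communities whose own children are people. For flat $f$, a set $S$ of size $n$ is \emph{colorable} if it contains pairwise disjoint sets $S_v\subseteq P_v$ with $|S_v|=q_v$, one for each child $v$. This is how GFP accounts for seats. The colorable sets are the bases of a transversal matroid, presented by $q_v$ copies of each $P_v$ and $n-\sum_vq_v$ copies of $P_f$. The weighting gives a fractional matching that fills these $n$ slots and uses $n/N$ of each person. By integrality of the bipartite matching polytope, the constant vector $n/N$ is a convex combination of bases. So this matroid is uniformly dense.

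\subsection{Hardness}

\begin{theorem}[Both strengthenings are hard]\label{thm:hard}
The following problems are NP-complete, with $n$ part of the input.
\begin{enumerate}
\item Given a tree federation of depth five with root $f$, is there a roster whose windows are all within quota?
\item Given a flat community in which each person belongs to at most two children, and a rational (not necessarily equal) weighting, is there a roster whose windows are all colorable?
\end{enumerate}
\end{theorem}

\begin{proof}
Both problems are in NP. We reduce from \textsc{3-Partition}, which is strongly NP-complete~\cite{GJ}: given integers $d_1,\dots,d_{3m}$ strictly between $b/4$ and $b/2$ with sum $mb$, can they be divided into $m$ groups of sum $b$? Any such group is a triple. Put
\[
\mu=30m+2,\qquad c_i=\mu d_i,\qquad k=\mu b+1,\qquad n=mk,\qquad N=m(k^2+1)=kn+m .
\]

\emph{The tree.}
For each $i$ and each $1\le j<c_i$, create a \emph{street} $R_{ij}$ of $k$ people and a \emph{village} $V_{ij}=R_{ij}\cup\{x_{ij}\}$. The \emph{town} $W_i$ consists of these $c_i-1$ villages and $k-c_i+1$ further \emph{residents}, so $|W_i|=c_ik$. The \emph{county} $C_i$ is $W_i\cup\{y_i\}$. The root consists of the counties and $m(k-2)$ \emph{outsiders}. As $\sum_ic_i=m(k-1)$, there are $N$ people in all.

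Each person has share $k/(k^2+1)$. Hence a set $S$ within quota satisfies, for all $i$ and $j$,
\begin{equation}\label{eq:four}
|S\cap R_{ij}|\le1\le|S\cap V_{ij}|,\qquad |S\cap W_i|\le c_i\le|S\cap C_i| .
\end{equation}

\emph{The flat community.}
On the same people, take the following children: the villages; for each $i$, a \emph{guild} consisting of the $x_{ij}$, the residents of $W_i$, and $y_i$; and a \emph{pool} consisting of all the $y_i$ and the outsiders. Person $x_{ij}$ gives weight $1/k$ to her village and the rest to her guild. Person $y_i$ gives $c_i/k$ to her guild and the rest to the pool. Every village and guild has weight $k+1/k=N/n$, and hence share $1$. The pool has the remaining share $m$.

Here a set of size $n$ is colorable if and only if it satisfies~\eqref{eq:four}. For necessity, the floors sum to $n$, so every seat is colored. Members of a street can use only their village's seat, which must be filled from that village. Members of $W_i$ can use only the $c_i$ seats of its villages and guild, which must be filled from $C_i$. For sufficiency, give each village's seat to a street member if one is present, and to $x_{ij}$ otherwise. At most one member of $S\cap W_i$ remains. If there is one, she takes the guild's seat. If not, then $y_i\in S$ takes it. The remaining $m$ people belong to the pool.

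It now suffices to show that a partition yields a roster within quota for the tree, and that a roster whose windows satisfy~\eqref{eq:four} yields a partition. Index the windows by \emph{times} in $\Z_N$, so that the \emph{term} of the person at position $t$ is $\{t,\dots,t+n-1\}$.

\emph{From a partition to a roster.}
Number the triples $\rho=0,\dots,m-1$. The three counties of a triple, together with $k-2$ outsiders, have $k^2+1$ people. List them so that each street, village, town and county is consecutive. Put the $j$th person of this list, for $0\le j\le k^2$, at position $\rho+jn\bmod N$. Since $\gcd(n,N)=m$, this fills every position once. The terms of $s$ consecutive people in a list run back to back. They therefore cover each time $\lfloor sn/N\rfloor$ or $\lceil sn/N\rceil$ times, and all windows are within quota.

\emph{From a roster to a partition.}
Suppose all windows satisfy~\eqref{eq:four}. The $k$ terms of a street $R_{ij}$ are disjoint. They leave $N-kn=m$ times uncovered, all within the term of $x_{ij}$. No term fits between two uncovered times within the term of $x_{ij}$. So the uncovered times form an interval, the \emph{hole} of the street, and the $k$ terms run back to back. Define the \emph{phase} of a term or hole as its first time modulo $m$. The positions of a street's members are then all congruent to the phase of its hole.

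Fix a town $W_i$, and consider only the holes of its streets.

\smallskip
\noindent\emph{Claim 1: Any $n$ consecutive times meet at most three holes.}

A village has two members seated at the $n-m$ times in the term of $x_{ij}$ outside its hole. By~\eqref{eq:four}, these sets of times are disjoint for different villages of the town. If four holes met $n$ consecutive times, four such sets would lie within $3n$ consecutive times. This is impossible, as $4(n-m)>3n$.

Since $3m<n$, it follows that any $n$ consecutive times include one that lies in no hole.

\smallskip
\noindent\emph{Claim 2: All but at most nine of the holes have a common phase $\rho_i$.}

Let $h(t)$ be the number of seated members of $W_i$ who belong to no street, minus the number of holes containing $t$. Then $W_i$ has $c_i-1+h(t)$ members seated at time $t$. By~\eqref{eq:four}, $h=1$ on the interval $J$ of times outside the term of $y_i$.

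Write $h=\sum_\rho h_\rho$, where $h_\rho$ counts only the terms and holes of phase $\rho$. All their lengths are multiples of $m$, so $h_\rho(t)=h_\rho(t-1)$ unless $t\equiv\rho\pmod m$. As $h$ is constant on $J$, each $h_\rho$ is constant on $J$. Some time in $J$ lies in no hole, so these constants are nonnegative. Hence $h_{\rho_i}=1$ on $J$ for one phase $\rho_i$, and $h_\rho=0$ on $J$ for all others.

Let $\rho\ne\rho_i$. No term counted by $h_\rho$ lies inside $J$, since it would contain a time in no hole, at which $h_\rho\ge1$. Let $E$ be the term of $y_i$ extended by $n$ times on each side. If a hole of phase $\rho$ contained a time $t\notin E$, then $h_\rho(t)=0$ would give a term counted by $h_\rho$ that contains $t$. This term would lie inside $J$, which is impossible. So all holes of phase other than $\rho_i$ lie in $E$. By Claim~1 there are at most nine of them.

\smallskip
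Thus at least $c_i-10$ streets of $W_i$ have phase $\rho_i$. Each residue class modulo $m$ has $k^2+1$ positions, and so holds at most $k$ streets. For each $\rho$,
\[
\mu\sum_{i:\rho_i=\rho}d_i-30m\ \le\ k\ =\ \mu b+1 .
\]
Since $\mu=30m+2$, each of these $m$ sums of $d_i$ is at most $b$. They total $mb$, so each equals $b$.
\end{proof}

\begin{corollary}[Cyclic orderability is NP-complete]\label{cor:matroid}
Deciding whether a transversal matroid, given by a bipartite graph, is cyclically orderable is NP-complete, even for uniformly dense matroids.
\end{corollary}

In particular, the matroids obtained from no-instances of \textsc{3-Partition} do not satisfy the characterization conjectured in~\cite{KUM}. What we claim as our contribution is the stronger conclusion that, unless $\mathrm{P}=\mathrm{NP}$, no condition testable in polynomial time can replace uniform density.

\subsection{One extra seat}\label{sec:extra}

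For colored seats, the obstacle disappears if the next person on the roster may serve as an alternate. We prove this for all matroids, using the batch theorem of van den Heuvel and Thomass\'e~\cite{HT} in the form stated in~\cite[Theorem~11]{BJM}. It says that a uniformly dense matroid of rank $n=gA$ on $N=gB$ elements, where $g=\gcd(n,N)$, can be partitioned into sets $X_0,\dots,X_{B-1}$ of size $g$ such that any $A$ cyclically consecutive sets form a basis.

\begin{proposition}[One extra seat suffices]\label{prop:extra}
Every uniformly dense matroid of rank $n\ge1$ on $N>n$ elements has a cyclic order in which every $n+1$ consecutive elements contain a basis. In particular, every flat community, under any weighting, has a roster in which every $n+1$ consecutive people contain a colorable assembly.
\end{proposition}

\begin{proof}
We keep the batches in their cyclic order and order the elements within each. Let $Y_i=X_{iA\bmod B}$. Then $Y_0,\dots,Y_{B-1}$ are all the batches, and $Y_B=Y_0$. Let $Z_i$ be the union of the $A-1$ batches that follow $Y_i$ in the cyclic order. Both $Y_i\cup Z_i$ and $Z_i\cup Y_{i+1}$ are bases. We will name the elements of $Y_i$, in order, $y_{i,1},\dots,y_{i,g}$. Put
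\[
Q_{i,j}=\bigl(Y_i\setminus\{y_{i,1},\dots,y_{i,j}\}\bigr)\cup Z_i\cup\{y_{i+1,1},\dots,y_{i+1,j}\}.
\]
The sets of $n+1$ consecutive elements are $Q^+_{i,j}=Q_{i,j}\cup\{y_{i+1,j+1}\}$, for $0\le i<B$ and $0\le j<g$.

Choose $y_{0,1}$ arbitrarily. Each $Q_{i,0}$ is a basis, so $Q^+_{B-1,0}$ spans. For $j=1,\dots,g$, perform two steps.

First, for $i=0,\dots,B-2$ in turn, apply basis exchange to the element $y_{i,j}$ of the basis $Q_{i,j-1}$ and to the basis $Z_i\cup Y_{i+1}$. This gives an unnamed element $y_{i+1,j}\in Y_{i+1}$ for which $Q_{i,j}$ is a basis.

Second, if $j<g$, remove $y_{B-1,j}$ from the spanning set $Q^+_{B-1,j-1}$. The rank drops by at most one. Adding all the unnamed elements of $Y_0$ gives a superset of the basis $Z_{B-1}\cup Y_0$. So one of them, which we name $y_{0,j+1}$, makes $Q^+_{B-1,j}$ span.

At the end, every $Q^+_{i,j}$ contains a basis.
\end{proof}

\section{Outlook}\label{sec:outlook}

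A community in a fixed federation can honor the floors of all its descendants while its members simply take turns. Several questions remain.
\begin{itemize}
\item \textbf{Structural changes}: The protocol draws a new roster after each change, which may end sitting members' terms early. Can a small change in the graph always be absorbed by a small change in the roster?
\item \textbf{Colored seats with equal weights}: The second part of Theorem~\ref{thm:hard} uses unequal splits. We do not know whether a flat community with the equal weighting always has a roster whose windows are all colorable.
\item \textbf{Fractional shares}: Floors hold at every moment, but the fractional part of a share is guaranteed only over a full cycle, which is long in a large community. Can a perfect roster deliver it over much shorter periods?
\item \textbf{More randomness}: A random starting point equalizes selection probabilities, but leaves at most $N$ possible assemblies. One would like a distribution over perfect rosters whose windows are also accurate samples of groups that have not formed a community.
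\end{itemize}

\end{document}
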